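# Hitting-time analysis of irreversible random walks with skew detailed balance conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

The skew detailed balance condition (SDBC) makes a random walk on a circle ballistic by means of one binary variable. We ask how quickly a chain with the SDBC can reach every vertex of a general graph, when its transition probabilities may be chosen with full knowledge of the graph. In the worst case over connected graphs with $\Omega$ vertices, the best achievable maximal hitting time is of order $\Omega^{4/3}$. The lower bound holds on a comb for every target distribution, skewness function, and flip probability. The corresponding order is $\Omega^2$ without the binary variable, and at most $\Omega\log\Omega$ if the variable is kept but the SDBC is dropped. For every reversible chain on a tree, we also determine the optimal hitting time over all skewness functions and flip probabilities, up to a universal factor.

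## I. Introduction

A Markov-chain Monte Carlo (MCMC) method cannot estimate the probability of a state that it has not visited. The time needed to travel between two states is therefore a basic measure of efficiency, and extended-ensemble methods are often tuned by minimizing such round-trip times [1]. For a walk without memory, the best possible guarantee is known. Every connected graph with $\Omega$ vertices carries a walk whose hitting times are $O(\Omega^2)$, and no choice of transition probabilities does better on a path [2–4].

Lifting avoids this diffusive limit by enlarging the state space [5,6]. The general construction of Chen, Lovász, and Pak [6] uses many replicas of each state. The skew detailed balance condition (SDBC) of Turitsyn, Chertkov, and Vucelja [7] uses two, each being the time reversal of the other. Sakai and Hukushima [8] extended it to arbitrary discrete systems through a freely chosen *skewness function*. They diagonalized the resulting walk on a circle, found a change from diffusive to ballistic relaxation, and asked which skewness function is the most efficient for a given problem.

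Later theory compares flip probabilities for a fixed skewness function [9], and bounds the loss in asymptotic variance that lifting can cause [10]. Speed-ups have been proved for particular liftings of chains on trees [11], paths [12], and abelian groups [13]. Hitting times can also be shortened by a controller who steers some of the steps [14]. To our knowledge, the best hitting time obtainable with the SDBC on a general graph has not been studied.

In this paper, we ask how much of the ballistic behavior survives when the graph branches. Writing $t_{\rm hit}$ for the maximal expected hitting time of a vertex, we prove three results.

1. For every reversible chain on a tree, the minimum of $t_{\rm hit}$ over all skewness functions and flip probabilities is given by an explicit series law, up to a universal factor.
2. If the edges of a reversible chain that carry stationary flow at least $c$ connect all states, some skewness function gives $t_{\rm hit}\le32\,\Omega^{1/3}/c$. The corresponding bound for the original chain is $(\Omega-1)/c$. In particular, every connected graph carries an SDBC chain with $t_{\rm hit}\le64\,\Omega^{4/3}$.
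3. The exponent $4/3$ is optimal on a comb of maximum degree three, even when the target distribution can be chosen freely.

The constructions use knowledge of the whole graph. Throughout, a flip changes the binary variable without moving the walker, as in Refs. [7,8].

The obstruction arises at side branches. A branch explored diffusively returns the walker with its direction intact, but is slow. A branch explored ballistically returns the walker with its direction reversed, and so impedes transport along the main route. A similar effect occurs when a voltage probe is attached to a ballistic conductor [15]. The SDBC itself is responsible for the polynomial loss: two replicas without it achieve $O(\Omega\log\Omega)$.

Section II fixes the notation. Section III constructs a family of chains on a tree and states its optimality. Section IV derives the exponent $4/3$, and Sec. V discusses the results. The appendices prove the series law and the optimality.

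## II. Markov Chain with the Skew Detailed Balance Condition

### A. Setup

Let $I=\{1,\dots,\Omega\}$ with $\Omega\ge2$, and let $\pi$ be a strictly positive distribution on $I$. We call the elements of $I$ *sites* and those of $\tilde I=I\times\{+,-\}$ *states*. A transition matrix $\tilde{\mathsf T}$ moves $(i,\varepsilon)$ to $(j,\varepsilon)$ with probability $T^{(\varepsilon)}_{ij}$, and to $(i,-\varepsilon)$ with the flip probability $\Lambda^{(\varepsilon)}_i$. It has no other transitions. We call it an *SDBC chain* if

$$
\pi_iT^{(+)}_{ij}=\pi_jT^{(-)}_{ji},\qquad 
\Lambda_i^{(+)}-\Lambda_i^{(-)}=\sum_{j\ne i}\bigl(T^{(-)}_{ij}-T^{(+)}_{ij}\bigr). \tag{1}
$$

It is a chain *on the graph* $G$ if all its moves between distinct sites follow edges of $G$.

The distribution $\tilde\pi(i,\varepsilon)=\pi_i/2$ is stationary, and $\langle\cdot,\cdot\rangle$ denotes the inner product weighted by $\tilde\pi$. If $(\mathsf Qu)(i,\varepsilon)=u(i,-\varepsilon)$, the adjoint of $\tilde{\mathsf T}$ is $\mathsf Q\tilde{\mathsf T}\mathsf Q$. Reversing time thus amounts to exchanging the two replicas.

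### B. Skewness function and flip probability

The algorithm of Ref. [8] starts from a matrix $\mathsf T$ that is reversible with respect to $\pi$, and sets

$$
T^{(\pm)}_{ij}=\frac{1+\Delta^{(\pm)}_{ij}}2\,T_{ij}\quad(i\ne j),\qquad |\Delta_{ij}^{(\pm)}|\le1,\quad \Delta^{(+)}_{ij}=\Delta^{(-)}_{ji}. \tag{2}
$$

Choosing the skewness function $\Delta$ is equivalent to choosing any numbers $0\le T^{(+)}_{ij}\le T_{ij}$. In particular, an edge may be weakened or closed. The smallest flip probabilities compatible with Eq. (1) are those of the Turitsyn–Chertkov–Vucelja (TCV) type,

$$
\Lambda_i^{(\pm)}=\max\Bigl\{0,\ \sum_{j\ne i}\bigl(T^{(\mp)}_{ij}-T^{(\pm)}_{ij}\bigr)\Bigr\}. \tag{3}
$$

### C. Hitting time and commute time

Let $\tau_b\ge0$ be the first time at which the walker is at site $b$, in either replica. We measure efficiency by

$$
t_{\rm hit}=\max_{\xi\in\tilde I,\ b\in I}\mathbb E_\xi[\tau_b].
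$$

The worst-case expected time $t_{\rm cov}$ to visit all sites satisfies $t_{\rm hit}\le t_{\rm cov}\le(1+\ln\Omega)\,t_{\rm hit}$. The upper bound is Matthews's random-ordering argument [16], applied to the sites.

The commute time $C(\xi,\zeta)$ is the expected time to go from a state $\xi$ to a state $\zeta$ and back. It satisfies the triangle inequality and is unchanged by time reversal. For any irreducible chain and $\xi\ne\zeta$ [17, Chap. 2],

$$
\frac1{C(\xi,\zeta)}=\tilde\pi(\xi)\,\mathbb P_\xi[\text{reach }\zeta\text{ before returning to }\xi]. \tag{4}
$$

## III. Irreversible Random Walk on a Tree

### A. Choice of the transition matrix

Let $G$ be a tree on $I$ with an arbitrary root $o$, drawn at the top, and let each edge $e$ have a capacity $c_e>0$. A *core* $\mathcal C$ is a set of edges such that every edge above a member of $\mathcal C$ is also in $\mathcal C$. The root and the endpoints of these edges are the core sites. A *design* consists of a core and of numbers $0<y_e\le c_e$ for all edges.

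Suppose that $\pi_vT_{vw}\ge c_e$ for every edge $e=(v,w)$ of $G$, where $v$ is the parent of $w$. Given a design, set

$$
\pi_vT^{(+)}_{vw}=\frac{y_e}2,\qquad 
\pi_wT^{(+)}_{wv}=\begin{cases}0,&e\in\mathcal C,\\ y_e/2,&e\notin\mathcal C.\end{cases} \tag{5}
$$

Close all edges outside $G$, define $T^{(-)}$ by Eq. (1), and use the TCV flips. This chain has the form (2), and every holding probability is at least $1/2$. On the core, the $+$ replica descends and the $-$ replica ascends. Off the core, the walker diffuses without flipping.

If $\mathcal C$ is nonempty, the chain is ergodic, because it flips from $+$ to $-$ at the leaves of the core and from $-$ to $+$ at the root.

### B. Series law

For a core site $v$, let $S_v$ be the sum of $y_e$ over the core edges leading to its children. If $v\neq o$ and $e(v)$ is the edge to its parent, put

$$
M_v=\max\{y_{e(v)},S_v\}.
$$

Let $e_1,\dots,e_m$ be the path from $o$ to a site $b$, and let $e_1,\dots,e_n$ be its core edges. Denote the upper endpoint of $e_j$ by $v_j$. We define

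$$
\ell(b)=\sum_{j=1}^m\frac1{y_{e_j}}-\sum_{j=2}^n\frac1{M_{v_j}},\qquad 
L(c)=\min_{\text{designs}}\ \max_{b\in I}\ \ell(b). \tag{6}
$$

The first sum is the usual series resistance, and the second is the gain from ballistic motion. Appendix A shows that the chain (5) with a nonempty core satisfies

$$
C\bigl((o,\varepsilon),(b,\varepsilon)\bigr)\le4\,\ell(b)\qquad(\varepsilon=\pm), \tag{7}
$$

with equality for core sites.

Since $M_{v_j}\ge y_{e_{j-1}}$, the quantity $\ell(b)$ is at least $1/y_{e_m}$. It is also at least the sum of $1/y_e$ over the non-core edges of the path. The first of these bounds shows that the minimum in Eq. (6) is attained.

### C. Optimality of the construction

A general SDBC chain may have partial bias on every edge, biases that point in conflicting directions, and additional flips. On a tree, all this freedom gains at most a constant factor in the hitting time.

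**Theorem 1.** *Let $G$ be a rooted tree on $I$ with capacities $c_e>0$.*

*(i) Let $\mathsf T$ be reversible with respect to $\pi$, with $\pi_iT_{ij}\ge c_e$ on every edge $e=\{i,j\}$ of $G$. Then some skewness function, together with the TCV flips, gives an ergodic chain with $t_{\rm hit}\le8L(c)$.*

*(ii) Every SDBC chain on $G$ such that*

$$
s_e\equiv\tfrac12\bigl(\pi_iT^{(+)}_{ij}+\pi_jT^{(+)}_{ji}\bigr)\le c_e
$$

*on every edge has $t_{\rm hit}\ge L(c)/426$.*

*In particular, if the transition graph of a reversible $\mathsf T$ is a tree and $c_e=\pi_iT_{ij}$, the infimum of $t_{\rm hit}$ over all skewness functions and flip probabilities lies between $L(c)/426$ and $8L(c)$.*

*Proof.* For (i), take an optimal design. If its core is empty, add one edge at the root, which leaves $\ell$ unchanged. A walker at $(a,\varepsilon)$ can reach $(b,\varepsilon)$ by way of $(o,\varepsilon)$. By Eq. (7), this takes expected time at most $4\ell(a)+4\ell(b)$. Part (ii) is proved in Appendices B and C. The last statement follows because Eq. (2) implies $s_e\le\pi_iT_{ij}$. ∎

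A nearly optimal design can be computed. For a fixed core, $\ell(b)$ is convex in the variables $z_e=1/y_e$, because $1/M_v$ is the minimum of the concave functions $z_{e(v)}$ and $(\sum1/z_e)^{-1}$. The proof of (ii) uses only the cores given by a threshold in Eq. (C7), of which there are at most $\Omega$. Hence at most $\Omega$ convex programs yield a skewness function that is optimal up to a universal factor.

## IV. Performance Evaluation

### A. Upper bound for an arbitrary reversible chain

**Theorem 2.** *Let $\mathsf T$ be reversible with respect to $\pi$, and suppose that the edges with $\pi_iT_{ij}\ge c>0$ connect $I$. Then some skewness function, together with the TCV flips, gives an ergodic chain with*

$$
t_{\rm hit}\le32\,\Omega^{1/3}/c .
$$

The proof combines a heavy-path decomposition [18] with a familiar trade-off: a side branch is charged $r$, and the main branch is charged $1/r$. The same weights are used to derive quantum query algorithms from decision trees, where they give a square root of the tree size [19,20].

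*Proof.* Take a rooted spanning tree made of such edges, with all capacities equal to $c$. We measure $y_e$ in units of $c$. By Theorem 1(i), it suffices to find a design with $\ell\le4\Omega^{1/3}$.

The height of a site is its largest distance to a descendant. Let $h=\lfloor\Omega^{1/3}\rfloor$, and put an edge in the core if its lower endpoint has height at least $h$. Set $y_e=1$ off the core. The non-core part of any path from the root then contributes at most $h$ to $\ell$, which settles the case of an empty core.

For a core site $v$, let $K_v$ be the number of leaves of the core at or below $v$. These leaves have disjoint subtrees with at least $h+1$ sites each, so

$$
K_o\le\Omega/(h+1)\le\Omega^{2/3}.
$$

At each core site $v$ that has core children, choose a core child $w_0$ with the largest $K_{w_0}$, and give its edge $y=1$. Give the edge to any other core child $w$ the value $y=1/r_w$, where

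$$
r_w=3\bigl(\sqrt{K_v}-\sqrt{K_w}\bigr).
$$

For such a child $1\le K_w\le K_v/2$, so $r_w\ge0.87\sqrt{K_v}>1$. The design is therefore admissible. Moreover $S_v\ge1$, so $M_v=S_v$ when $v\ne o$.

We claim that every core edge $e=(v,w)$ satisfies

$$
\frac1{y_e}-\frac1{S_v}\le3\bigl(\sqrt{K_v}-\sqrt{K_w}\bigr). \tag{8}
$$

For $w\ne w_0$ this is immediate. There are at most $K_v-K_{w_0}$ such children, and hence

$$
1-\frac1{S_v}\le S_v-1\le\frac{K_v-K_{w_0}}{0.87\sqrt{K_v}}\le\frac2{0.87}\bigl(\sqrt{K_v}-\sqrt{K_{w_0}}\bigr).
$$

This proves Eq. (8) for $w_0$. Summing it along the path to a core site $b$ gives

$$
\ell(b)\le\frac1{S_o}+3\bigl(\sqrt{K_o}-1\bigr)\le3\sqrt{K_o}.
$$

Consequently $\ell\le h+3\sqrt{K_o}\le4\Omega^{1/3}$ at all sites. ∎

On any connected graph, we may take $\mathsf T$ to be the simple random walk on a spanning tree. Then $c=1/[2(\Omega-1)]$ and $t_{\rm hit}\le64\,\Omega^{4/3}$. If the uniform target is required and the maximum degree is $d$, the choice $T_{ij}=1/d$ on edges gives $t_{\rm hit}\le32d\,\Omega^{4/3}$.

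### B. Random walk on a comb

**Theorem 3.** *There is a universal constant $c_0>0$ with the following property. For every $\Omega\ge18$, there is a tree with $\Omega$ sites and maximum degree three on which every SDBC chain, with any target distribution, satisfies*

$$
t_{\rm hit}\ge c_0\,\Omega^{4/3}.
$$

*Proof.* Let $m\ge2$ be the largest integer with $2m^3+2\le\Omega$. The comb has a backbone path that starts at the root. It carries $m^2$ junctions at spacing $m$, and it ends $m$ edges after the last junction. A tooth, which is a path of $m$ edges, hangs from each junction. The distance from the root to the first junction is $\Omega-2m^3-1\ge1$.

Consider an SDBC chain with finite $t_{\rm hit}$, so that all $s_e>0$. We apply Theorem 1(ii) with $c_e=s_e$. These capacities obey

$$
\sum_es_e=\frac12\sum_i\sum_{j\ne i}\pi_iT^{(+)}_{ij}\le\frac12 .
$$

It suffices to show that $L(s)\ge m^4/4$. Suppose instead that some design has $R\equiv\max_b\ell(b)<m^4/4$.

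A *cell* consists of a tooth and the $m$ backbone edges after its junction. Call it *light* if its total capacity is at most $m^{-2}$. At least $m^2/2$ cells are light.

In a light cell, the Cauchy–Schwarz inequality gives $\sum1/y_e\ge m^4>R$ along the tooth. The first edge of the tooth must therefore belong to the core, and its value satisfies $y\ge1/R$. In addition, some backbone edge of the cell has $1/y_e\ge m^3$.

Let $u$ be the junction of the last light cell. The backbone $e_1,\dots,e_n$ from $o$ to $u$ lies in the core. With $z_j=1/y_{e_j}$,

$$
\ell(u)=z_1+\sum_{j=2}^n\Bigl(z_j-\frac1{M_{v_j}}\Bigr). \tag{9}
$$

Each term in parentheses is at least $\max\{0,z_j-z_{j-1}\}$, since $M_{v_j}\ge y_{e_j}$ and $M_{v_j}\ge y_{e_{j-1}}$.

Consider any earlier light cell, and let $z$ be the value of $z_j$ on its first backbone edge. At its junction $M\ge1/z+1/R$, so that edge contributes at least $z^2/(z+R)$ to Eq. (9). The remaining backbone edges of the cell contribute at least $\max\{0,m^3-z\}$. The sum of these two bounds is smallest at $z=m^3$, where it equals $m^6/(m^3+R)$.

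There are at least $m^2/2-1\ge m^2/4$ such cells, and $m^3+R<m^4$. Hence

$$
R\ge\ell(u)\ge\frac{m^2}4\,\frac{m^6}{m^3+R}>\frac{m^4}4,
$$

a contradiction. Since $m^3$ is comparable to $\Omega$, the theorem follows. ∎

### C. Comparison of efficiency

Without an auxiliary variable, every irreducible chain on a path is reversible. Its end-to-end commute time is $\sum_e1/c_e\ge2(\Omega-1)^2$, where $c_e$ is the stationary flow. The simple random walk on a spanning tree attains this order on any connected graph.

With two replicas but without the SDBC, the polynomial loss disappears.

**Proposition 4.** *Under the assumptions of Theorem 2, there is an ergodic chain on $\tilde I$, with stationary distribution $\tilde\pi$ and $T^{(\pm)}_{ij}\le T_{ij}$ for $i\ne j$, such that*

$$
t_{\rm hit}\le8\,(4\log_2\Omega+1)/c .
$$

*This chain is not required to satisfy the SDBC.*

*Proof.* Take a rooted spanning tree as before. Decompose it into heavy paths by joining each non-leaf site to a child with the largest subtree. At most $\log_2\Omega$ of the remaining, light, edges lie between the root and any site.

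Turn each heavy path into a directed cycle that descends in the $+$ replica and ascends in the $-$ replica, with flips at its ends. Turn each light edge into a directed two-cycle in the $+$ replica only. Give every cycle the stationary flow $c/8$, and let the walker hold otherwise. The flow out of a state at site $i$ is at most $(\deg i+1)c/8\le\pi_i/4$, with the degree taken in the tree. This defines an ergodic chain with stationary distribution $\tilde\pi$.

The cycles are glued at single states in a tree-like pattern. By Eq. (4), two states on a common cycle have commute time $8/c$. Any two states are connected through at most $4\log_2\Omega+1$ cycles. ∎

We obtain the following orders for the best $t_{\rm hit}$, in the worst case over connected graphs with $\Omega$ vertices. They hold both when the target distribution is free, and when it is uniform and the degrees are bounded by a fixed $d\ge3$.

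| Class of chains | Optimal $t_{\rm hit}$ in the worst case |
|---|---|
| No auxiliary variable | $\Theta(\Omega^2)$ |
| Two replicas with the SDBC | $\Theta(\Omega^{4/3})$ |
| Two replicas without the SDBC | $O(\Omega\log\Omega)$ |

Theorem 1 also distinguishes between individual trees. On a path rooted at one end, the constant choice $y_e=\min c_e$ gives $L=1/\min c_e$. Only the narrowest edge matters, whereas the reversible commute time is $\sum_e1/c_e$.

On a complete binary tree of depth $D$ with equal capacities $c$, descend from the root by taking a non-core edge whenever one is available, and otherwise the edge with the smaller $y_e$. Every step adds at least $1/(2c)$ to $\ell$, so $L\ge D/(2c)$. The reversible commute times are at most $2D/c$. On this tree, no skewness function improves the order of the hitting time.

## V. Summary and Discussion

We have determined how fast two replicas with the SDBC can reach all sites of a graph in the worst case. The exponent is $4/3$, strictly between the diffusive value $2$ and the ballistic value $1$. By Sec. II C, the cover time has the same exponent, although our bounds on it differ by a logarithmic factor.

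For trees, Theorem 1 answers the question of Ref. [8] about the best skewness function, for the hitting-time criterion and up to a universal factor. Short dead ends should be left diffusive. The rest of the tree should be fully biased, with flows chosen by Eq. (6), and the TCV flips suffice.

We have made no claim about relaxation times, and we have not optimized the constants. The upper bounds use the freedom in Eq. (2) to weaken or close edges, while the lower bound covers every SDBC chain. We do not know whether the exponent $4/3$ is attainable on all graphs of bounded degree, with the uniform target, by antisymmetric skewness functions alone. It also remains to find a counterpart of Eq. (6) for individual graphs with cycles.

## Appendix A: Verification of the series law

An excursion along a non-core edge away from the core returns to the state from which it began. Such excursions, like holding steps, do not affect the order in which core states are visited, so we ignore them at first.

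By Eqs. (3) and (5), the walker at a core site $v\ne o$ then behaves as follows.

- From $(v,+)$, it descends a core edge $e$ with probability $y_e/M_v$, and otherwise flips. Any such descent eventually returns to $(v,-)$.
- From $(v,-)$, it ascends with probability $y_{e(v)}/M_v$, and otherwise flips.

Let $b\ne o$ be a core site, reached by $e_1,\dots,e_n$. Let $F_j/y_{e_j}$ be the probability that a walker which has just descended $e_j$ reaches $(b,+)$ before it ascends $e_j$. Clearly $F_n=y_{e_n}$.

For $j<n$, abbreviate $M=M_{v_{j+1}}$ and $y=y_{e_j}$. Each visit to $(v_{j+1},+)$ starts a round. The round reaches $(b,+)$ with probability $F_{j+1}/M$, and it ends by ascending $e_j$ without having done so with probability $(1-F_{j+1}/M)\,y/M$. Otherwise a new round begins. Thus

$$
\frac{F_j}y=\frac{F_{j+1}}{F_{j+1}+y-yF_{j+1}/M},
\qquad\text{that is,}\qquad 
\frac1{F_j}=\frac1{F_{j+1}}+\frac1y-\frac1M .
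$$

It follows that $1/F_1=\ell(b)$.

The stationary flow from $(o,+)$ into $e_1$ is $y_{e_1}/4$. An unsuccessful descent returns to $(o,-)$ and then to $(o,+)$. Equation (4) therefore gives $C((o,+),(b,+))=4/F_1=4\ell(b)$.

Each copy of a non-core edge $e$ is a cut edge of the extended graph, with flow $y_e/4$ in both directions. Its endpoints have commute time $4/y_e$, and the triangle inequality yields Eq. (7) for $\varepsilon=+$. Time reversal gives the case $\varepsilon=-$.

## Appendix B: Quadratic form associated with the hitting time

Consider an SDBC chain on a tree with $t_{\rm hit}<\infty$, so that every $s_e$ is positive. Define

$$
q_{ij}=\pi_iT^{(+)}_{ij},\qquad J_{ij}=\tfrac12(q_{ij}-q_{ji}),\qquad W_i=\pi_i\bigl(\Lambda^{(+)}_i+\Lambda^{(-)}_i\bigr).
$$

Nonnegativity of the probabilities and Eq. (1) give

$$
|J_{ij}|\le s_e,\qquad W_i\ge2\Bigl|\sum_jJ_{ij}\Bigr|. \tag{B1}
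$$

For sites $a\ne b$, let $\chi_{ij}=-\chi_{ji}$ be the unit flow along the path from $a$ to $b$. For $g:I\to\mathbb R$, put

$$
\mathcal E_{ab}(g)=\sum_{e=\{i,j\}}\left[\frac{\bigl(\chi_{ij}-J_{ij}(g_i+g_j)\bigr)^2}{s_e}+s_e(g_i-g_j)^2\right]+\sum_iW_ig_i^2 . \tag{B2}
$$

This is a form of the Thomson principle for irreversible chains [21,22]. We derive the one inequality that we need directly.

**Lemma 5.** *There is a function $g$ with $g_a=0$ and $\mathcal E_{ab}(g)\le2t_{\rm hit}$.*

*Proof.* Let $u(\xi)=\mathbb P_\xi[\tau_a<\tau_b]$. The function $(\mathsf I-\tilde{\mathsf T})u$ vanishes away from sites $a$ and $b$. It is nonnegative at $a$ and nonpositive at $b$. Its $\tilde\pi$-mass at these sites is $\kappa$ and $-\kappa$, respectively, where $\kappa=\langle u,(\mathsf I-\tilde{\mathsf T})u\rangle$.

The function $h(\xi)=\mathbb E_\xi[\tau_b]$ vanishes at site $b$ and satisfies $(\mathsf I-\tilde{\mathsf T})h=1$ elsewhere. Since $\mathsf Qu$ also vanishes at $b$,

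$$
\langle u,1\rangle=\langle\mathsf Qu,(\mathsf I-\tilde{\mathsf T})h\rangle=\langle\mathsf Q(\mathsf I-\tilde{\mathsf T})u,h\rangle\le\kappa\,t_{\rm hit}.
$$

Exchanging $a$ and $b$ gives $\langle1-u,1\rangle\le\kappa\,t_{\rm hit}$. Hence $1/\kappa\le2t_{\rm hit}$.

Write $U=u/\kappa$ as $U(i,\pm)=f_i\mp g_i$. Then $g_a=0$, and the Dirichlet form of $U$ is

$$
\frac1\kappa=\langle U,(\mathsf I-\tilde{\mathsf T})U\rangle=\sum_{e=\{i,j\}}s_e\bigl[(f_i-f_j)^2+(g_i-g_j)^2\bigr]+\sum_iW_ig_i^2 . \tag{B3}
$$

Fix an edge $e=\{i,j\}$, and sum $\tilde\pi\cdot(\mathsf I-\tilde{\mathsf T})U$ over all states on the $i$ side of $e$. The result is $\chi_{ij}$. By stationarity, only transitions across $e$ survive in this sum, so that

$$
\begin{aligned}
\chi_{ij}&=\tfrac12\bigl[q_{ji}U(i,+)+q_{ij}U(i,-)-q_{ij}U(j,+)-q_{ji}U(j,-)\bigr]\\
&=s_e(f_i-f_j)+J_{ij}(g_i+g_j).
\end{aligned}
$$

Eliminating $f_i-f_j$ from Eq. (B3) gives $\mathcal E_{ab}(g)=1/\kappa$. ∎

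## Appendix C: Elimination of subtrees

We prove Theorem 1(ii), assuming as we may that $t_{\rm hit}<\infty$. Fix $R>2t_{\rm hit}$. Increase all $W_i$ in Eq. (B2) by a sufficiently small positive amount. Then $W_i>0$, Eq. (B1) still holds, and for all $a\ne b$ there is a function $g$ with $g_a=0$ and $\mathcal E_{ab}(g)\le R$. We shall construct a design with $\ell\le213R$.

### 1. Recursion

Let $e=(v,w)$ be an edge, and let the target $b$ be $w$ or a descendant of $w$. In Eq. (B2) for the pair $(v,b)$, keep only the sites and edges of the subtree rooted at $w$. Minimizing with $g_w=g$ fixed defines $\Phi_w(g)$. Including the edge $e$ as well, and minimizing with $g_v=g$ fixed, defines $\Phi_e(g)$.

Each of these functions has the form

$$
\Phi(g)=Y(g-p)^2+\rho,\qquad Y>0,\quad\rho\ge0.
$$

We write $x=1/Y$ and $\sigma=pY$, with subscripts $w$ or $e$ as appropriate. The coefficient $Y$ does not depend on the target, since $\chi$ enters only the terms of degree at most one. At the target, $\sigma_b=\rho_b=0$. Lemma 5 gives

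$$
\Phi_e(0)=\rho_e+\sigma_e^2x_e\le R. \tag{C1}
$$

*Passing a site.* We have $Y_w=W_w+\sum Y_{e'}$, summed over the edges $e'$ to the children of $w$. If $e'$ leads toward the target, then $\Phi_w(g)=\Phi_{e'}(g)+(Y_w-Y_{e'})g^2$. Thus

$$
\delta\equiv x_{e'}-x_w\ge0,\qquad \sigma_w=\sigma_{e'},\qquad \rho_w=\rho_{e'}+\sigma_{e'}^2\,\delta . \tag{C2}
$$

*Passing an edge.* Drop the subscript $w$ from $Y,x,p,\sigma,\rho$. Put $s=s_e$, $J=J_{vw}$, and $\theta=J/s$, and let $A=s(1+\theta^2)$ and $B=s(1-\theta^2)$. Then

$$
\Phi_e(g)=\min_{g'}\left[\frac{(1-J(g+g'))^2}s+s(g-g')^2+Y(g'-p)^2+\rho\right].
$$

Completing the square and using $A^2-B^2=4J^2$, we find

$$
Y_e=A-\frac{B^2}{A+Y}=\frac{AY+4J^2}{A+Y},\qquad \sigma_e=\theta+\frac{B(\theta+\sigma)}{A+Y}. \tag{C3}
$$

In terms of $\omega=2Jx$, $k=1/(A+4J^2x)$, and $D=1-\omega\sigma$, the recursion becomes

$$
\begin{aligned}
x_e&=k(1+Ax)=x+k(1-\omega^2),\\
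p_e&=p+k(\theta+\omega)D,\\
\rho_e&=\rho+kD^2 .
\end{aligned} \tag{C4}
$$

For the last line, minimizing the two edge terms over $g$ gives $(1-2Jg')^2/A$. Minimizing next over $g'$ gives $\rho+k(1-2Jp)^2$.

We claim that $|\omega|\le1$ and $|\sigma|\le1$ throughout. If $Y\ge2|J|$, then

$$
Y_e-2|J|=\frac{(A-2|J|)(Y-2|J|)}{A+Y}\ge0 .
$$

If this holds for all edges just below $w$, Eq. (B1) gives $Y_w\ge2|J_{vw}|$. Induction from the leaves proves $|\omega|\le1$. It follows that $A+Y\ge s(1+|\theta|)^2$. By Eq. (C3), $|\sigma|\le1$ then implies $|\sigma_e|\le|\theta|+(1-|\theta|)=1$.

We record the consequences

$$
x_e\ge x_w,\qquad x_e\ge k\ge\frac1{4s_e},\qquad Y_e\le A\le2s_e . \tag{C5}
$$

### 2. A monotone quantity

Define

$$
P=\frac{(x-|p|)^2}x=x(1-|\sigma|)^2,\qquad \Psi=24\rho-P .
$$

**Lemma 6.** *As we move upward from the target, $\Psi$ does not decrease across an edge, and it increases by at least $\frac{24}{25}\delta$ across a site.*

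*Proof.* Across a site, Eq. (C2) shows that the increase is

$$
\bigl[24\sigma^2+(1-|\sigma|)^2\bigr]\delta\ge\tfrac{24}{25}\,\delta .
$$

Across an edge, we have $D\ge1-|\sigma|$ and $D\ge1-|\omega|$. Equation (C4) therefore gives

$$
0\le x_e-|p_e|\le x(1-|\sigma|)+4kD .
$$

Square this inequality and divide by $x_e\ge\max\{x,k\}$ to obtain

$$
P_e\le P+8kD(1-|\sigma|)+16kD^2\le P+24(\rho_e-\rho).\qquad∎
$$

**Lemma 7.** *Suppose that a descending path starts with the edge $e$ and has $\sum1/s_{e'}>16R$. Then*

$$
x_e\le36R. \tag{C6}
$$

*Proof.* Take the end of this path as the target. If $|\sigma|\le1/2$ at the lower endpoint of every edge of the path, then each edge adds $kD^2\ge1/(16s)$ to $\rho$. This contradicts Eq. (C1).

Hence some edge $e'$ of the path has $|\sigma_{e'}|>1/2$. For this edge, $P_{e'}\le\sigma_{e'}^2x_{e'}\le R$. Lemma 6 then gives $P_e\le P_{e'}+24\rho_e\le25R$. Finally,

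$$
\sqrt{x_e}=\sqrt{\sigma_e^2x_e}+\sqrt{P_e}\le6\sqrt R.\qquad∎
$$

### 3. Construction of a design

Let $H_e$ be the maximum of $\sum1/c_{e'}$ over descending paths that start with $e$. Define

$$
\mathcal C=\{e:H_e>16R\},\qquad 
y_e=\begin{cases}Y_e/2,&e\in\mathcal C,\\ c_e,&e\notin\mathcal C.\end{cases} \tag{C7}
$$

The set $\mathcal C$ is a core, and $y_e\le c_e$ by Eq. (C5). The non-core part of any path contributes at most $16R$ to $\ell$. Since $s_e\le c_e$, Lemma 7 applies to every core edge.

Let $b\ne o$ be a core site, reached by $e_1,\dots,e_n$, and take it as the target. Put $\delta_j=x_{e_j}-x_{v_j}$. Equations (C1) and (C6) give $\Psi_{e_1}\le24R$ and $\Psi_{e_n}\ge-36R$. By Lemma 6,

$$
\sum_{j=2}^n\delta_j\le\frac{25}{24}\cdot60R=\frac{125}2R .
$$

At a core site $v\ne o$, both $S_v$ and $y_{e(v)}$ are at most $Y_v/2$. For $S_v$ this follows from the formula for $Y_v$, and for $y_{e(v)}$ from Eq. (C5). Thus $1/M_v\ge2x_v$, and

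$$
\ell(b)=\frac1{y_{e_1}}+\sum_{j=2}^n\Bigl(\frac1{y_{e_j}}-\frac1{M_{v_j}}\Bigr)\le2x_{e_1}+2\sum_{j=2}^n\delta_j\le197R .
$$

Including the non-core part, we obtain $L(c)\le213R$. Letting $R$ decrease to $2t_{\rm hit}$ proves $L(c)\le426\,t_{\rm hit}$. ∎

## References

[1] S. Trebst, D. A. Huse, and M. Troyer, Phys. Rev. E **70**, 046701 (2004).

[2] S. Ikeda, I. Kubo, and M. Yamashita, Theor. Comput. Sci. **410**, 94 (2009).

[3] Y. Nonaka, H. Ono, K. Sadakane, and M. Yamashita, Theor. Comput. Sci. **411**, 1889 (2010).

[4] R. David and U. Feige, SIAM J. Comput. **47**, 755 (2018).

[5] P. Diaconis, S. Holmes, and R. M. Neal, Ann. Appl. Probab. **10**, 726 (2000).

[6] F. Chen, L. Lovász, and I. Pak, in *Proceedings of the 31st ACM Symposium on Theory of Computing* (1999), p. 275.

[7] K. S. Turitsyn, M. Chertkov, and M. Vucelja, Physica D **240**, 410 (2011).

[8] Y. Sakai and K. Hukushima, Phys. Rev. E **93**, 043318 (2016); arXiv:1511.08100.

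[9] C. Andrieu and S. Livingstone, Ann. Statist. **49**, 1958 (2021).

[10] P. Gagnon and F. Maire, *Theoretical guarantees for lifted samplers*, arXiv:2405.15952.

[11] T. P. Hayes and A. Sinclair, *Liftings of tree-structured Markov chains*, in Proceedings of APPROX/RANDOM (2010).

[12] G. Robichon, C. Monthus, and W. Krauth, *Markov chains at the onset of non-reversibility*, arXiv:2609.05183.

[13] A. Eberle and F. Lörler, *Relaxation times of non-reversible Markov processes*, arXiv:2607.10801.

[14] B. Bukh and Q. Dubroff, *Faster random walks via infrequent steering*, arXiv:2605.18712.

[15] M. Büttiker, Phys. Rev. B **33**, 3020 (1986).

[16] P. Matthews, Ann. Probab. **16**, 1215 (1988).

[17] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph (2002).

[18] D. D. Sleator and R. E. Tarjan, J. Comput. Syst. Sci. **26**, 362 (1983).

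[19] S. Beigi and L. Taghavi, Quantum **4**, 241 (2020).

[20] A. Cornelissen, N. S. Mande, and S. Patro, *Improved quantum query upper bounds based on classical decision trees*, in Proceedings of FSTTCS (2022).

[21] A. Gaudillière and C. Landim, Probab. Theory Relat. Fields **158**, 55 (2014).

[22] M. Slowik, *A note on variational representations of capacities for reversible and non-reversible Markov chains*, unpublished (2012).
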